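# Safe Observables from Linearized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearized Optimal Transport (LOT) represents a collider event by one point for each particle of a finite reference event. We determine which functions of these coordinates are infrared and collinear safe, in the strong sense of being continuous in the Energy Mover's Distance at every event. For grid references on a rectangle, and for all references with no three collinear particles, they are exactly the continuous functions of the center of energy and of one further number: the second moment minus the event isotropy. This holds for every rule that chooses among optimal plans. We also give a quantitative form. Around a regular coordinate vector on the $N\times N$ grid, the ambiguity of the optimal plan of a single event fills a ball of codimension three and radius of order $N^{-2}$, and this order is sharp. The proofs rest on the rigidity of bar frameworks.

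## I. Introduction

Which properties of a collider event can be measured reliably from its LOT coordinates? The construction was introduced by Wang et al. [1] and brought to collider physics by Cai, Cheng, Craig, and Craig [2]. It transports a fixed reference event optimally onto the event at hand and records the average destination of each reference particle. With the $15\times15$ grid of [2], a jet becomes a list of 450 numbers, which is then passed to a classifier.

The customary test of reliability is infrared and collinear safety: an observable should barely respond to a soft emission or a small-angle splitting. Tkachov [3] expressed this as continuity in the energy flow, and Komiske, Metodiev, and Thaler [4] recast it as continuity in the Energy Mover's Distance. We call an observable *safe* if it is continuous at every event, as the jet mass and the energy flow polynomials are. Reference [4] also permits discontinuities on a negligible set of events. Nothing below contradicts safety in that weaker sense.

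For a uniform continuous reference, the LOT embedding is a homeomorphism onto its image [5], so every safe observable can be computed from it. Its sharp Hölder exponent is now known to be $1/3$ [6–8]. Less is known for the finite references used in practice. They lose information [9, 10], and the coordinates depend on a choice of optimal plan. Existing results limit these defects from above: the LOT distance converges to a true metric as the grid is refined [2], and plans are quantitatively almost unique near a regular reference [11]. We are not aware of earlier work that decides which functions of the coordinates are continuous.

In this paper we show that almost none are. Of the 450 numbers, only three linear combinations can enter a safe observable, and a finer grid adds no others. Two give the center of energy. The third is the second moment of the event minus its event isotropy [12]. This gives one precise answer to the question, raised at the end of [2], of how LOT and event isotropy are related.

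Section II fixes notation. Section III classifies the safe observables, and Section IV bounds the jumps of the others. Section V lists what remains open. All proofs are in the Appendix.

## II. Linearized Optimal Transport

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be compact and convex, with nonempty interior $\Omega^\circ$. An *event* $\mathcal E=\sum_\alpha E_\alpha\delta_{x_\alpha}$ consists of finitely many particles in $\Omega$ with total energy one. The reference $\mathcal R=\sum_{i=1}^nR_i\delta_{y_i}$ has $n\ge2$ distinct particles, with positive energies summing to one. A transport plan $r_{i\alpha}$ from $\mathcal R$ to $\mathcal E$ is optimal if it minimizes $\sum r_{i\alpha}|y_i-x_\alpha|^2$, and the minimum is $W_2(\mathcal R,\mathcal E)^2$. The LOT coordinates of such a plan are

$$z_i=\frac1{R_i}\sum_\alpha r_{i\alpha}x_\alpha .$$

We use the inner product $\langle z,z'\rangle=\sum_iR_i\,z_i\cdot z_i'$, so that the LOT distance of [2] is $\|z-z'\|$.

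Let $Z(\mathcal E)$ be the set of coordinate vectors of all optimal plans for $\mathcal E$. Two vectors are *tied* if they belong to a common $Z(\mathcal E)$. A *solver* is any rule that selects an optimal plan, and hence a vector $z(\mathcal E)$, for each event. A *LOT observable* is a function

$$O(\mathcal E)=f(z(\mathcal E)),$$

where both the solver and the real function $f$ are arbitrary. Its largest jump is

$$J(O)=\sup_{\mathcal E}\ \lim_{\delta\to0}\ \sup\big\{|O(\mathcal E')-O(\mathcal E'')| : W_2(\mathcal E',\mathcal E)<\delta,\ W_2(\mathcal E'',\mathcal E)<\delta\big\}.$$

On a bounded domain, $W_2$ and the Energy Mover's Distance define the same topology. Thus $O$ is safe exactly when $J(O)=0$.

Two quantities are evidently safe and independent of the solver:

$$m=\sum_iR_iz_i=\sum_\alpha E_\alpha x_\alpha,\qquad
K=\sum_iR_i\,y_i\cdot z_i=\tfrac12\big(M_2(\mathcal R)+M_2(\mathcal E)-\mathcal I(\mathcal E)\big).$$

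Here $M_2$ is the second moment and $\mathcal I(\mathcal E)=W_2(\mathcal R,\mathcal E)^2$. For a uniform grid, $\mathcal I$ is the event isotropy of [12], apart from normalization and the periodicity in azimuth. For a narrow centered jet, $M_2$ approximates the squared ratio of mass to $p_T$.

Knowing $(m,K)$ is the same as knowing the orthogonal projection of $z$ onto the $(d+1)$-dimensional space

$$\mathcal H=\{(ay_i+b)_{i=1}^n : a\in\mathbb R,\ b\in\mathbb R^d\}.$$

## III. Safe Observables with LOT

Our main result is that nothing else is safe.

**Theorem 1.** *Assume one of the following.*

*(a) No three reference particles are collinear.*

*(b) $\Omega$ is a box with sides parallel to the axes, and the reference particles form a grid $Y_1\times\dots\times Y_d$ with at least two points in each factor.*

*Then a LOT observable is safe if and only if it equals $g(m(\mathcal E),K(\mathcal E))$ for a continuous function $g$.*

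Case (b) is the setting of [2], and case (a) almost surely covers references sampled from a density. Some hypothesis is needed. If the reference lies on a line with direction $\nu$, each $z_i\cdot\nu$ is an average of quantiles of the projected event, and is therefore safe.

The mechanism is as follows. Two reference particles $y_i,y_j$ can trade destinations at no cost when the destinations differ by a vector orthogonal to $y_i-y_j$. A safe observable cannot notice such a trade, so its gradient $u$, if it has one, satisfies $u_i-u_j\parallel y_i-y_j$. In rigidity theory, $u$ is called a parallel redrawing [13]. The main step is to show that enough trades are available, at every interior coordinate vector, to force $u\in\mathcal H$. Translations and dilations also appear in a different rigidity statement for continuous LOT, as the only transformations compatible with every target [14].

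The theorem applies to the scores of the linear discriminant and the support vector machine used in [2], and to the LOT distance itself.

**Corollary 1.** *Assume (a) or (b).*

*(i) A linear score $\langle u,z\rangle$ is safe if and only if $u\in\mathcal H$.*

*(ii) A score $b+\sum_{s=1}^S a_se^{-\gamma\|z-z^s\|^2}$ with $\gamma>0$ is safe only if it is constant.*

*(iii) A continuous pseudometric on events that vanishes whenever the LOT distance vanishes must vanish on all pairs with equal $(m,K)$.*

Thus, although the LOT distances converge to a metric as the grid is refined, a continuous pseudometric lying below any one of them detects only $d+1$ numbers.

One might hope to do better by keeping more of the plan than its averages. For observables linear in the plan, this gains only the isotropy itself and quantities that need no transport at all.

**Proposition 1.** *Suppose the reference does not lie on a line, and let $F_1,\dots,F_n$ be continuous on $\Omega$. If, for some solver, $O(\mathcal E)=\sum_{i,\alpha}r_{i\alpha}F_i(x_\alpha)$ is continuous at every two-particle event, then*

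$$O(\mathcal E)=a\,\mathcal I(\mathcal E)+\sum_\alpha E_\alpha G(x_\alpha)$$

*for a constant $a$ and a continuous function $G$.*

## IV. Approximate Safety with LOT

How large must the jumps be? In this section $\Omega=[0,1]^2$ and $h=1/N$, with $N\ge2$. The reference has energy $h^2$ at each point $(k_1-\frac12,k_2-\frac12)h$, $1\le k_1,k_2\le N$.

For $0<\lambda\le1/8$, let $Z_\lambda$ be the set of $z\in\Omega^n$ such that $\operatorname{dist}(z_i,\partial\Omega)\ge\lambda h$ for all $i$ and, for some $w\in\mathbb R^n$,

$$\lambda|y_i-y_j|^2\le w_j-w_i-z_i\cdot(y_j-y_i)\le\lambda^{-1}|y_i-y_j|^2\quad\text{for all }i,j. \tag{1}$$

We call these vectors *regular*. The set $Z_\lambda$ is convex. It contains $z_i=\nabla\phi(y_i)$ whenever $2\lambda\le D^2\phi\le2/\lambda$ and $\nabla\phi(\Omega)\subset\Omega$, so it consists of discrete analogues of bi-Lipschitz transport maps.

**Theorem 2.** *There is $c_\lambda>0$, independent of $N$, such that the following hold.*

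*(i) Each $z\in Z_\lambda$ admits a single event $\mathcal E$ for which*

$$Z(\mathcal E)\supset\{z+v : v\in\mathcal H^\perp,\ \|v\|\le c_\lambda N^{-2}\}.$$

*Consequently, if $z,z'\in Z_\lambda$ have the same $(m,K)$, every LOT observable satisfies*

$$|f(z)-f(z')|\le\big(1+c_\lambda^{-1}N^2\|z-z'\|\big)\,J(O). \tag{2}$$

*(ii) If $z,z'\in Z_\lambda$ are tied, then $\big|\|z\|^2-\|z'\|^2\big|\le16\lambda^{-2}N^{-2}$. In particular, the order $N^{-2}$ of the radius in (i) cannot be improved.*

So a tagger that separates two regular vectors with equal $(m,K)$ by a fixed margin must jump by a fixed multiple of the energy of one reference particle. This constrains the continuum limit on all events, regular or not. Let $\mathcal U$ be the uniform measure on $\Omega$.

**Corollary 2.** *Let $O$ be a $W_2$-continuous function on the probability measures on $\Omega$. Suppose LOT observables $O_N$ for the $N\times N$ grids converge to $O$ uniformly over events, with $J(O_N)=o(N^{-2})$. Then $O$ depends only on $m$ and $M_2-W_2(\mathcal U,\cdot)^2$.*

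For linear taggers the exact order of the jumps is larger, and two-particle events already attain it.

**Proposition 2.** *Let $u:\Omega\to\mathbb R^2$ be continuous and not of the form $ay+b$. Then $O_N=\sum_iR_i\,u(y_i)\cdot z_i$ satisfies*

$$c/N\le J(O_N)\le2\|u\|_\infty/N$$

*for some $c>0$ and all large $N$. A jump of size at least $c/N$ occurs at a two-particle event.*

## V. Conclusion

For the references considered here, the center of energy and the combination $M_2-\mathcal I$ are all that can be computed safely from LOT coordinates. Any further discriminating power comes with discontinuities, and no choice of solver removes them. They can be avoided by changing the embedding. For example, if each reference particle is spread over its pixel, the pixel averages of the transport map are Hölder continuous in the event [5–8].

Two questions remain open. First, the ties behind Theorem 1 occur at events with $n+2$ particles. Two particles suffice for linear observables, but we have not found the smallest multiplicity that suffices in general. Second, Theorem 2 is sharp among regular vectors, while we do not know whether $o(N^{-2})$ is the weakest possible hypothesis in Corollary 2. It cannot be relaxed to $O(N^{-1})$, as the last remark of the Appendix shows. We have also left aside the rotation that [2] applies to each jet before embedding it.

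## Appendix: From ties to rigidity

### 1. Cells and ties

For $w\in\mathbb R^n$, set $\ell_i(x)=x\cdot y_i-w_i$ and define the Laguerre cells

$$L_i(w)=\{x\in\mathbb R^d:\ell_i(x)\ge\ell_j(x)\text{ for all }j\}.$$

We use linear programming duality in the following form [15]. A plan is optimal if and only if there is $w$ with $x_\alpha\in L_i(w)$ whenever $r_{i\alpha}>0$. The same $w$ then works for every optimal plan of that event. Cells are convex, so $z_i\in L_i(w)$. They are also monotone:

$$(x-x')\cdot(y_i-y_j)\ge0\quad\text{for }x\in L_i(w),\ x'\in L_j(w). \tag{3}$$

The set of all coordinate vectors is therefore

$$Z=\{z\in\Omega^n : \text{for some } w,\ z_i\in L_i(w)\text{ for all }i\},$$

each $z\in Z$ being realized by $\mathcal E_z=\sum R_i\delta_{z_i}$. The set $Z$ is compact, since it is the intersection of $\Omega^n$ with a projection of a polyhedral cone. Write

$$D_{ij}=\ell_i(z_i)-\ell_j(z_i)=w_j-w_i-z_i\cdot(y_j-y_i),\qquad W(z)=\{w: D_{ij}>0\text{ for all }i\ne j\}.$$

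Let $Z^\circ$ be the set of $z\in(\Omega^\circ)^n$ with $W(z)\neq\emptyset$. Both $W(z)$ and $Z^\circ$ are open and convex. The set $Z^\circ$ contains $(x_0+\epsilon y_i)_i$ for $x_0\in\Omega^\circ$ and small $\epsilon>0$, as one sees from $w_i=x_0\cdot y_i+\epsilon|y_i|^2/2$. For $z\in Z^\circ$, the event $\mathcal E_z$ has a unique optimal plan, so $O(\mathcal E_z)=f(z)$.

The first lemma removes the solver from the problem. It is a variant of the familiar uniqueness of optimal plans in the interior of a geodesic [16, Lemma 7.2.1].

**Lemma 1.** *Let $r$ be an optimal plan for $\mathcal E$ with coordinates $z$. Let $\zeta\in Z^\circ$ and $0<\eta<1$. Then*

$$\mathcal E^\eta=\sum_{i,\alpha}r_{i\alpha}\,\delta_{(1-\eta)x_\alpha+\eta\zeta_i}$$

*has a unique optimal plan, with coordinates $(1-\eta)z+\eta\zeta\in Z^\circ$. Moreover, $\mathcal E^\eta\to\mathcal E$ as $\eta\to0$.*

*Proof.* Let $w$ be a dual vector for $r$, and let $w'\in W(\zeta)$. The difference $\ell_i(x)-\ell_j(x)$ is linear in $(w,x)$. Hence, if $r_{i\alpha}>0$, the point $(1-\eta)x_\alpha+\eta\zeta_i$ lies in the $i$th cell of $(1-\eta)w+\eta w'$ and in no other. Duality gives the claim. ∎

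Taking $\zeta=z$ leaves the coordinates unchanged. Doing so for each of two plans shows that

$$|f(z)-f(z')|\le J(O)\quad\text{whenever } z,z'\in Z^\circ\text{ are tied}. \tag{4}$$

The second lemma produces ties. Given $w$, a *trade* $e$ consists of indices $i\ne j$ and vectors $p_e,\tau_e$ with $p_e\pm\tau_e\in L_i(w)\cap L_j(w)\cap\Omega$. Its vector $v^e$ has entries $\tau_e/R_i$ at $i$, $-\tau_e/R_j$ at $j$, and zero elsewhere. Thus

$$\langle u,v^e\rangle=(u_i-u_j)\cdot\tau_e. \tag{5}$$

Since $\tau_e\perp y_i-y_j$, we have $v^e\in\mathcal H^\perp$.

**Lemma 2.** *Fix $z$, $w$, and finitely many trades, of which $d_i$ involve $i$. Suppose $\beta>0$ satisfies, for every $i$,*

$$d_i\beta<R_i,\qquad q_i:=z_i+\frac{\beta}{R_i-d_i\beta}\sum_{e\ni i}(z_i-p_e)\in L_i(w)\cap\Omega .$$

*Then there is an event $\mathcal E$ with $z+\sum_et_ev^e\in Z(\mathcal E)$ for all choices of $|t_e|\le\beta$.*

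*Proof.* Take

$$\mathcal E=\sum_i(R_i-d_i\beta)\delta_{q_i}+\beta\sum_e(\delta_{p_e+\tau_e}+\delta_{p_e-\tau_e}).$$

Send $R_i-d_i\beta$ from $y_i$ to $q_i$. For each trade, send $(\beta\pm t_e)/2$ from $y_i$ and $(\beta\mp t_e)/2$ from $y_j$ to $p_e\pm\tau_e$. This plan respects the cells, so it is optimal, and it has the stated coordinates. ∎

### 2. Rigidity

Fix $z\in Z^\circ$. Call $i\neq j$ *linked* if $L_i(w)\cap L_j(w)\cap\Omega^\circ\ne\emptyset$ for some $w\in W(z)$. The cells of any one $w\in W(z)$ are closed and cover the connected set $\Omega^\circ$, and each of them meets it. Hence the graph of links is connected.

Propagating a ratio through triangles, as we do next, is the classical way to prove that a polytope is indecomposable [17]. Here a single Laguerre diagram may supply too few triangles inside $\Omega$, so we let $w$ vary.

**Lemma 3.** *Assume (a) or (b). If $u_i-u_j=a_{ij}(y_i-y_j)$ with $a_{ij}\in\mathbb R$ for every linked pair, then $u\in\mathcal H$.*

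*Proof.* Suppose three cells $i,j,k$ of some $w\in W(z)$ meet in $\Omega^\circ$. Then $y_i,y_j,y_k$ are not collinear. Otherwise one of $\ell_i,\ell_j,\ell_k$ would be a convex combination of the other two, and could never be the strict maximum. Summing the three relations around the triangle now gives $a_{ij}=a_{jk}=a_{ki}$.

Fix $i$. It suffices to show that $a_{ij}$ does not depend on $j$. Connectedness then makes all ratios equal to one number $a$, and makes $u_i-ay_i$ constant.

For $j\ne i$, let

$$A_j=\{(w,x)\in W(z)\times\Omega^\circ:\ell_j(x)>\ell_i(x)\},\qquad A=\bigcup_{j\ne i}A_j .$$

Each $A_j$ is open and convex, and contains $(w,z_j)$ for every $w\in W(z)$. For $(w,x)\in A$, the segment from $z_i$ to $x$ leaves $L_i(w)$ at a point $\pi(w,x)\in\Omega^\circ$, which depends continuously on $(w,x)$. Define $a(w,x)=a_{ij}$ for any $j\neq i$ whose cell contains $\pi(w,x)$.

By the first paragraph, this is well defined. It is locally constant, because an index that is not maximal at a point is not maximal nearby. Every ratio $a_{ij}$ of a linked pair occurs as a value, since the segment from $z_i$ to a point of $L_i\cap L_j\cap\Omega^\circ$ can be prolonged. It remains to show that $A$ is connected.

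*Case (a).* Suppose it is not. Then the indices other than $i$ split into nonempty groups $G_1,G_2$ with $A_j\cap A_k=\emptyset$ for $j\in G_1$ and $k\in G_2$. Take $w\in W(z)$, and let $g_s=\min_{j\in G_s}D_{ij}>0$. For $0\le t\le1$, define $w^t$ by leaving $\ell_i$ fixed and setting $\ell_j^t=\ell_j+tg_s$ for $j\in G_s$.

We claim that $w^t\in W(z)$ for all $t<1$. The only inequalities in doubt are $\ell^t_j(z_j)>\ell^t_k(z_j)$ with $j,k$ in different groups. As long as $w^t\in W(z)$, the pair $(w^t,z_j)$ lies in $A_j$ and hence not in $A_k$. Therefore

$$\ell_k^t(z_j)\le\ell_i(z_j)<\ell_j(z_j)\le\ell_j^t(z_j).$$

The middle gap does not depend on $t$, so there is no first time $t<1$ at which $w^t$ leaves $W(z)$.

At $t=1$, some $j\in G_1$ and $k\in G_2$ satisfy $\ell_j^1(z_i)=\ell_k^1(z_i)=\ell_i(z_i)$. The vectors $y_j-y_i$ and $y_k-y_i$ are linearly independent. Hence both $\ell_j^1$ and $\ell_k^1$ exceed $\ell_i$ at some $x\in\Omega^\circ$ near $z_i$. For $t<1$ close to $1$, we obtain $(w^t,x)\in A_j\cap A_k$, a contradiction.

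*Case (b).* Call $j\neq i$ *axial* if $y_j-y_i$ is parallel to a coordinate axis. We claim that $A_j$ meets $A_k$ whenever $j$ is axial and $(y_j-y_i)\cdot(y_k-y_i)\ge0$.

Fix $w\in W(z)$ and start at $x=z_k$. If $\ell_j(x)\le\ell_i(x)$, move $x$ in the direction $y_j-y_i$ until that coordinate agrees with the corresponding coordinate of $z_j$. The point stays in the open box, $\ell_k-\ell_i$ does not decrease, and $\ell_j-\ell_i$ becomes positive. This proves the claim.

In a grid, every $k\neq i$ has such an axial $j$. There are axial indices along every axis, and the claim also joins any two that lie along different axes. Thus $A$ is connected. ∎

*Proof of Theorem 1.* Only necessity requires proof. Let $O$ be safe and let $z\in Z^\circ$.

Suppose $i,j$ are linked at a point $p$. Increase all other $w_k$ slightly, staying in $W(z)$. Now only $\ell_i$ and $\ell_j$ can be maximal near $p$, so every small $\tau\perp y_i-y_j$ gives a trade. By (5) and Lemma 3, a vector orthogonal to all these trade vectors lies in $\mathcal H$. Hence we can choose a basis of $\mathcal H^\perp$ from among them.

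Apply Lemma 2 to each basis trade separately, with its own $w\in W(z)$. There are $\beta>0$ and a neighborhood of $z$ in which each $\zeta$ is tied to $\zeta+tv^e$ for all $|t|\le\beta$. Moving along the basis vectors in turn and using (4), we find that $f$ is constant near $z$ in $z+\mathcal H^\perp$. Each set $(z+\mathcal H^\perp)\cap Z^\circ$ is convex, so on $Z^\circ$ the function $f$ depends only on $(m,K)$.

Now let $\mathcal E$ and $\tilde{\mathcal E}$ be any events with the same $(m,K)$. Apply Lemma 1 to both, with the same $\zeta$. The resulting coordinates lie in $Z^\circ$ and have the same $(m,K)$, so $O(\mathcal E^\eta)=O(\tilde{\mathcal E}^\eta)$. Letting $\eta\to0$ gives $O(\mathcal E)=O(\tilde{\mathcal E})$.

Thus $O=g(m,K)$. The function $g$ is continuous because $z\mapsto O(\mathcal E_z)$ is continuous and $(m,K)$ is a quotient map on the compact set $Z$. ∎

*Proof of Corollary 1.* If a smooth score is safe, its derivative along each $v\in\mathcal H^\perp$ vanishes on the open set $Z^\circ$. This gives (i). In (ii), analyticity makes the score constant on every line parallel to $v$, and we may take $v\ne0$ because $nd>d+1$. Going to infinity along such a line shows that the score equals $b$. For (iii), the pseudometric distance to a fixed event is continuous and depends only on $z(\mathcal E)$, so Theorem 1 applies. ∎

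*Proof of Proposition 1.* Fix $i\neq j$ and distinct $x,x'\in\Omega$ with $x-x'\perp y_i-y_j$. Send $y_k$ to $x$ if $(x-x')\cdot(y_k-y_i)$ is positive, to $x'$ if it is negative, and half to each if it is zero. This is an optimal plan onto a two-particle event. It remains optimal if $i$ and $j$ trade a small amount of energy between $x$ and $x'$.

By Lemma 1 and continuity, the two plans give the same value of $\sum r_{k\alpha}F_k(x_\alpha)$. Hence $(F_i-F_j)(x)=(F_i-F_j)(x')$. It follows that, on $\Omega^\circ$,

$$F_i(x)-F_j(x)=g_{ij}\big(x\cdot(y_i-y_j)\big)$$

for a continuous function $g_{ij}$.

For a noncollinear triple, $g_{ij}(s)+g_{jk}(t)=g_{ik}(s+t)$ on an open convex set of pairs $(s,t)$. Applying $\partial_s\partial_t$ in the sense of distributions shows that $g_{ik}$ is affine. All three functions are then affine with the same slope.

Any two pairs that share an index have the same slope: if their three points are collinear, compare both with a point off that line. Thus $F_i(x)=a'x\cdot y_i+G_0(x)+b_i$, and $O=a'K+\sum E_\alpha G_0(x_\alpha)+\sum R_ib_i$. The formula for $K$ in Section II completes the proof. ∎

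### 3. Estimates on the grid

Here $c$ and $C$ denote positive constants that do not depend on $N$, and $\perp$ as a superscript on a planar vector denotes rotation by a right angle. We use the Korn–Sobolev inequality [18, 19]. For a square $Q$ and a Lipschitz field $U:Q\to\mathbb R^2$,

$$\min_{a\in\mathbb R,\ b\in\mathbb R^2}\|U-ay^\perp-b\|_{L^2(Q)}\le C\,\|\nabla U+\nabla U^{T}\|_{L^1(Q)}. \tag{6}$$

By scaling, the constant is the same for all squares.

*Proof of Theorem 2(i).* Constants in this proof depend only on $\lambda$.

*Step 1: a nondegenerate triangulation.* Take $w$ as in (1), and set $\kappa=\lambda h^2/4$. At the grid point with indices $(k_1,k_2)$, round $w_i$ to a nearest element of $\kappa(2\mathbb Z+k_1k_2)$. Each $w_i$ changes by at most $\kappa$, so now

$$\tfrac\lambda2|y_i-y_j|^2\le D_{ij}\le\tfrac2\lambda|y_i-y_j|^2. \tag{7}$$

In particular, the ball of radius $\lambda h/2$ about $z_i$ lies in $L_i(w)\cap\Omega$.

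The lower convex hull of the points $(y_i,w_i)$ projects to a subdivision of the square $Q=\operatorname{conv}\{y_i\}$. By (7), every point $(y_i,w_i)$ is exposed. Hence each polygon of the subdivision contains no grid points other than its vertices.

The indices of these vertices lie in distinct classes modulo two, since otherwise a midpoint would be a grid point. There are thus at most four vertices. By Pick's theorem, any three span area $h^2/2$, so a quadrilateral would be a parallelogram. The alternating sum of $w$ around it would have to vanish. But exactly one of its vertices has $k_1k_2$ odd, so this sum is an odd multiple of $\kappa$. Therefore the subdivision consists of triangles of area $h^2/2$.

Let $p_T$ be the slope of the hull over a triangle $T$. It belongs to the cells of all three vertices of $T$. Two edges of $T$ form a basis of $h\mathbb Z^2$, so $p_T\in(\kappa/h)\mathbb Z^2$. Distinct slopes are therefore at least $\lambda h/4$ apart.

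*Step 2: bounded geometry.* Let $\nu$ be one of the four unit vectors along the axes. If $y_i+h\nu$ is a grid point, (7) gives $(x-z_i)\cdot\nu\le2h/\lambda$ on $L_i(w)$. Every $y_j-y_i$ is a nonnegative combination of two orthogonal directions of this kind. So if $y_i,y_j$ are vertices of $T$, then

$$\tfrac\lambda2|y_j-y_i|^2\le D_{ij}=(p_T-z_i)\cdot(y_j-y_i)\le\tfrac{2\sqrt2\,h}{\lambda}|y_j-y_i| .$$

Edges thus have length at most $6h/\lambda^2$. Degrees are bounded, and after rescaling by $1/h$ only finitely many triangle shapes occur. The middle equality, together with (7), then gives $|p_T-z_i|\le Ch$.

For each $\nu$, some vertex of $T$ has a grid neighbor $y_l$ in direction $\nu$, and (3) gives $p_T\cdot\nu\le z_l\cdot\nu$. Hence $p_T$ lies in $\Omega$, at distance at least $\lambda h$ from its boundary.

*Step 3: one trade for each edge.* If $e=\{i,j\}$ is shared by $T$ and $T'$, then $L_i\cap L_j$ contains $[p_T,p_{T'}]$. If $e$ lies on $\partial Q$, then $L_i\cap L_j$ contains the ray from $p_T$ along the outer normal. In either case, $L_i\cap L_j\cap\Omega$ contains a segment of length $\lambda h/4$ starting at $p_T$. Let $p_e$ be its midpoint, and set

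$$\tau_e=\tfrac{\lambda^3}{48}(y_i-y_j)^\perp .$$

Since $|\tau_e|\le\lambda h/8$, this defines a trade.

Degrees are bounded and $|p_e-z_i|\le Ch$ for $i\in e$. So Lemma 2 applies to all these trades at once, with $\beta=ch^2$. We obtain an event with $Z(\mathcal E)\supset z+P$, where $P=\{\sum t_ev^e:|t_e|\le\beta\}\subset\mathcal H^\perp$. By (5), the support function of $P$ is

$$\max_{v\in P}\langle u,v\rangle=ch^2\,S(u),\qquad S(u):=\sum_{e=\{i,j\}}\big|(u_i-u_j)\cdot(y_i-y_j)^\perp\big|. \tag{8}$$

*Step 4: the Korn inequality.* Let $u\in\mathcal H^\perp$, and let $U$ be the piecewise affine field with $U(y_i)=u_i^\perp$. This rotation is the classical passage from parallel redrawings to motions of a bar framework [13].

On a triangle $T$, the symmetric matrix $B=\nabla U+\nabla U^T$ is constant, and each edge satisfies

$$\big|(y_i-y_j)\cdot B(y_i-y_j)\big|=2\big|(u_i-u_j)\cdot(y_i-y_j)^\perp\big|.$$

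A quadratic form on the plane is determined by its values on the three edges of a triangle. As there are finitely many shapes, $h^2|B|$ is at most $C$ times the sum of the three terms of $S(u)$ belonging to $T$. Summing over triangles gives $\|\nabla U+\nabla U^T\|_{L^1(Q)}\le CS(u)$.

An affine field $F$ satisfies $\int_T|F|^2\ge\frac{|T|}{12}\sum|F(y_i)|^2$, where the sum runs over the vertices of $T$. The left side of (6) is therefore at least $c\operatorname{dist}(u,\mathcal H)=c\|u\|$. Hence $S(u)\ge c\|u\|$. By (8), the compact convex set $P$ contains the ball of radius $c_\lambda h^2$ in $\mathcal H^\perp$.

Finally, to obtain (2), divide the segment $[z,z']\subset Z_\lambda\subset Z^\circ$ into pieces of length at most $c_\lambda h^2$ and apply (4). ∎

*Proof of Theorem 2(ii).* For an optimal plan with coordinates $z$,

$$M_2(\mathcal E)-\|z\|^2=V:=\sum_{i,\alpha}r_{i\alpha}|x_\alpha-z_i|^2. \tag{9}$$

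Suppose $z\in Z_\lambda$. By (3), the first coordinates of the destinations of $y_i$ lie between those of $z_l$ and $z_{l'}$, where $l,l'$ are its left and right neighbors. Adding (1) for the pairs $(i,l)$ and $(l,i)$ shows that the first coordinates of $z_i$ and $z_l$ differ by at most $2h/\lambda$, and likewise for $l'$. When a neighbor is missing, we use the boundary of $\Omega$ instead.

A random variable in $[a,b]$ with mean $\mu$ has variance at most $(b-\mu)(\mu-a)$. The first coordinate therefore contributes at most

$$h^2\big(N^2\cdot4h^2/\lambda^2+2N\cdot2h/\lambda\big)\le8h^2/\lambda^2$$

to $V$, and so does the second. Applying (9) to two plans of the same event proves the inequality.

For sharpness, let $o=(\frac12,\frac12)$ and

$$z_i^t=o+\operatorname{diag}(\tfrac12+t,\tfrac12-t)(y_i-o),\qquad \tfrac18\le t\le\tfrac14 .$$

These vectors lie in $Z_{1/8}\subset Z_\lambda$ and share the same $(m,K)$. With $\sigma^2=(1-h^2)/12$, we have

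$$\|z^t\|^2=|o|^2+\sigma^2(\tfrac12+2t^2),\qquad \|z^t-z^s\|=\sqrt2\,\sigma|t-s|.$$

Two of them can therefore be tied only if their distance is at most $Ch^2$. ∎

*Proof of Corollary 2.* Let $\mu_0,\mu_1$ agree in the two stated quantities. By Brenier's theorem [16], their optimal maps from $\mathcal U$ are $\nabla\phi_0,\nabla\phi_1$, where the $\phi_k$ are convex on $\mathbb R^2$ with gradients in $\Omega$. The hypothesis says that $\nabla\phi_0-\nabla\phi_1$ is orthogonal in $L^2(\mathcal U)$ to all fields $ay+b$.

Fix a small $\eta>0$, let $\phi_k^\epsilon$ be mollifications, and set

$$z_i^k=(1-\eta)\nabla\phi_k^\epsilon(y_i)+\tfrac\eta2(y_i+o).$$

These points are at distance at least $\eta/4$ from $\partial\Omega$. Choose $\epsilon$ small, depending on $\eta$. For all large $N$, the projection of $z^0-z^1$ onto $\mathcal H$ is then $(ay_i+b)_i$ with $|a|+|b|\le\eta/16$. Add this projection to $z^1$.

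The two vectors now have the same $(m,K)$, and they lie in $Z_\lambda$ for some $\lambda$ independent of $N$. They also satisfy $W_2(\mathcal E_{z^k},\mu_k)\le C\eta$ with an absolute constant $C$. By (2), $O_N(\mathcal E_{z^0})-O_N(\mathcal E_{z^1})\to0$. Uniform convergence allows us to replace $O_N$ by $O$. Letting $\eta\to0$ gives $O(\mu_0)=O(\mu_1)$. ∎

*Proof of Proposition 2.* Limits of optimal plans are optimal [16, Proposition 7.1.3]. Together with Lemma 1, this shows that when $f$ is continuous, the jump of $O$ at $\mathcal E$ equals the oscillation of $f$ on $Z(\mathcal E)$.

Tied vectors $z,z'$ lie in the same cells. By (3), the sets $L_i\cap\Omega$ of one grid row project onto nonoverlapping intervals of the first axis, and similarly for columns. Hence $\sum_iR_i|z_i-z_i'|\le2Nh^2$, which gives the upper bound.

For the lower bound, consider the chords through $\Omega^\circ$ with directions $(1,0)$, $(0,1)$, and $(1,1)$. Suppose the normal component of $u$ were constant along each. The first two directions would give $u(s,s')=(u_1(s),u_2(s'))$. The third would give

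$$u_1(s+t)-u_1(s)=u_2(s'+t)-u_2(s')$$

for all admissible $s,s',t$. By continuity, $u=ay+b$, contrary to assumption. So on some such chord, with normal $\tau$ of length $1/2$, the function $u\cdot\tau$ differs at two interior points.

For large $N$, a parallel grid line $\Lambda$ has at least $cN$ reference particles near each of these points. Send the reference particles on the two sides of $\Lambda$ to $o+\tau$ and $o-\tau$, in monotone order, and split those on $\Lambda$ evenly. For the resulting two-particle event, we may instead take $z_i=o+s_i\tau$ on $\Lambda$, for any $|s_i|\le1$ with $\sum s_i=0$. Choose $s_i=1$ for $\lfloor cN\rfloor$ particles near the first point, $s_i=-1$ for as many near the second, and $s_i=0$ otherwise. The score changes by at least $c'Nh^2=c'/N$. ∎

*Remark.* The same nonoverlapping intervals give $V\le1/(2N)$ in (9) for every event, because a variable confined to an interval of length $l\le1$ has variance at most $l/4$. Thus $\|z\|^2$ converges uniformly to $M_2$, with jumps at most $1/(2N)$. The continuum limit of the family $z^t$ shows that $M_2$ is not a function of the two quantities in Corollary 2.
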